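# The Value of a Forward Pass: Near-Optimal Dynamic Regret for Adversarial Linear Mixture MDPs without Global Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes of dynamic programming per episode are needed to minimize dynamic regret in episodic MDPs with adversarial rewards and full-information feedback. Let $H$ be the horizon, $K$ the number of episodes and $\bar P_K$ the path length of the compared occupancy measures. Apart from the cost of estimating the transition, the minimax rate is $\sqrt{HK(H+\bar P_K)}$, and the known algorithms attaining it project onto the set of occupancy measures. We replace this projection by backward passes, which improve a policy, and forward passes, which compute where it goes.

With $m\le\sqrt H$ passes of each kind per episode, the leading term of our regret is within a factor $\widetilde O((H/m^2)^{1/4})$ of the minimax rate. The algorithm needs no knowledge of $\bar P_K$ and handles unknown linear mixture transitions. Thus $\widetilde O(\sqrt H)$ passes give near-optimal regret. For a known transition, one pass gives static regret $\widetilde O(H^{5/4}\sqrt K+H^2)$ in linear time per episode, where the best previous bound was $\widetilde O(H^{3/2}\sqrt K)$. We also show that learners that pass information only backward lose a factor $\sqrt H$ in dynamic regret, even if they are randomized and keep a small global memory.

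## 1 Introduction

In an adversarial Markov Decision Process (MDP), the dynamics stay fixed while the rewards change arbitrarily between episodes. Two families of algorithms dominate the subject. Policy-based methods (Cai et al., 2020; He et al., 2022) update every state during one sweep from the last stage to the first. Occupancy-measure-based methods (Zimin and Neu, 2013) solve a convex program that couples all states and stages.

We compare the two in linear mixture MDPs (Ayoub et al., 2020) with full-information feedback. Performance is measured by the *dynamic regret* against an arbitrary sequence of policies,

$$\text{D-Reg}_K(\pi^c_{1:K})=\sum_{k=1}^K V_{k,1}^{\pi_k^c}(s_1)-\sum_{k=1}^K V_{k,1}^{\pi_k}(s_1).\tag{1}$$

A constant sequence gives the static regret. For feature dimension $d$, Li et al. (2024) proved that the minimax rate is, up to logarithmic factors,

$$d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)}.\tag{2}$$

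Their algorithm performs global projections in every episode. They argue informally that the locality which makes policy-based methods cheap also handicaps them in non-stationary environments, and they leave open whether a cheaper method attains (2).

This suggests a quantitative question. Dynamic programming has two elementary operations: a *backward pass* propagates values, and a *forward pass* propagates visitation probabilities. Call one of each a *round trip*.

> *How much regret does a given number of round trips per episode remove?*

Table 1 summarizes our results. Without forward information, the second term of (2) must grow by a factor $H^{1/2}$. One round trip per episode reduces this factor to $H^{1/4}$, and $\widetilde O(\sqrt H)$ round trips remove it. The number of round trips does not depend on the number of states and depends only logarithmically on $K$.

**Table 1.** Regret with $G=H+\bar P_K$, omitting logarithms and the cost of estimating the transition. Our rows all apply when $H\le\bar P_K\le K/H^2$; Section 5 gives the general statements. $P_K$ is the path length of the compared policies.

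| Reference | Optimization per episode | Regret | Path length |
|---|---|---|---|
| Li et al. (2023) | one backward pass | $H^2\sqrt{(K+P_K)(1+P_K)}$ | known |
| Schlisselberg et al. (2026) | one backward pass | $H^{3/2}\sqrt K$ | static only |
| Li et al. (2024) | global projections | $\sqrt{HKG}$ | unknown |
| Corollary 1 | one round trip | $H^{1/4}\sqrt{HKG}$ | unknown |
| Corollary 1 | $m\le\sqrt H$ round trips | $(H/m^2)^{1/4}\sqrt{HKG}$ | unknown |
| Corollary 1 | $\widetilde O(\sqrt H)$ round trips | $\sqrt{HKG}$ | unknown |
| Theorem 2 | any backward learner | $\Omega(H^{1/2}\sqrt{HKG})$ | known |

Our algorithm learns a *target* distribution for each stage while ignoring the flow constraints. It then steers a policy toward the targets by placing *prices* on state-action pairs. The same prices are charged to the targets, which pushes them toward feasibility. No global optimization problem is ever solved accurately.

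We note two limitations. Each pass visits all states, so the running time still grows with the size of the MDP. Also, we do not prove that the exponent $1/4$ or the count $\sqrt H$ is best possible.

**Organization.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 develops the algorithm, Section 5 states the guarantees, and Section 6 concludes. Complete proofs are in the appendices.

**Notations.** $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Products, roots and logarithms of vectors are coordinatewise. As in (2), $\widetilde O$ hides polylogarithmic factors in all parameters, including the number of states.

## 2 Related Work

**Dynamic Regret of Adversarial MDPs.** Zhao et al. (2022) obtained the optimal dependence on $\bar P_K$ for known tabular transitions. For linear mixture MDPs, Li et al. (2023) analyzed policy optimization with fixed share. Li et al. (2024) reached (2) for $d\ge H$ by combining global projections with value-targeted regression, a combination first used by Ji et al. (2024).

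**The Horizon Gap.** For a known transition, O-REPS has static regret $\widetilde O(H\sqrt K)$ (Zimin and Neu, 2013). The best policy-based bound we know is $O(\sqrt{H^3K\log A})$, due to Schlisselberg et al. (2026). They show that it is optimal for exponentially large state spaces, so any improvement must depend on $\log S$. They also introduce *downstream-dependent* algorithms, on which our Definition 1 is modeled. The general bounds for follow-the-perturbed-leader likewise give $H^{3/2}\sqrt K$ on paths (Cohen and Hazan, 2015; Negrea et al., 2026). Li and Tsuchiya (2026) remove the extra horizon factor of policy optimization under bandit feedback, where the regret is polynomial in $S$.

**Techniques.** We build on the following ideas.

- Soft backups are proximal steps for conditional entropy (Neu et al., 2017).
- Occupancy matching can be posed as a game (Syed and Schapire, 2007).
- One can learn on a relaxed domain with corrected rewards (Cutkosky and Orabona, 2018).
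- Games can be solved faster by optimism (Rakhlin and Sridharan, 2013), and by regularizing a bounded variable with the opponent's weights (Sherman, 2017; Cohen et al., 2021).
- Batching makes room for accelerated iterations, as in decentralized learning (Wan et al., 2024).

Our main technical step is a matching inequality, Lemma 1, that telescopes across episodes although the target is infeasible and the comparator moves.

## 3 Problem Setup

**Adversarial Linear Mixture MDPs.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. Every episode has $H$ stages and starts from a fixed state $s_1$. Before episode $k$, the adversary uses the history to choose rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$. The learner executes a Markov policy $\pi_k$, observes its trajectory $(s_{k,h},a_{k,h})_h$, and then sees all of $r_k$. We write $V_{k,h}^\pi$ for the value function of $\pi$ under $r_k$.

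The transitions are $\mathbb P_h(s'|s,a)=\phi(s'|s,a)^\top\theta_h^*$, with known features $\phi\in\mathbb R^d$ and $\|\theta_h^*\|_2\le B$ for a known $B\ge1$. For every $f:\mathcal S\to[0,1]$, the vector $\phi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$ has norm at most one.

**Chains and Occupancy Measures.** A *chain* $\rho$ assigns to each $(h,s)$ a distribution $\rho_h(a,s'|s)$. It thus combines a policy with a transition model. Its occupancy measure is $q_h^\rho(s,a)=\Pr_\rho[s_h=s,a_h=a]$, a vector of total mass $H$. The relative entropy between the trajectory laws of two chains is

$$D(\nu\|\rho)=\mathbb E_\nu\sum_{h=1}^H\mathrm{KL}\big(\nu_h(\cdot|s_h)\,\|\,\rho_h(\cdot|s_h)\big).$$

**Non-stationarity Measure.** Let $q_k^c$ be the occupancy measure of $\pi_k^c$ under $\mathbb P$. We set

$$\bar P_K=\sum_{k=2}^K\|q_k^c-q_{k-1}^c\|_1,\qquad G=H+\bar P_K,\qquad\Lambda=G\log(6SAK).$$

**Backward and Forward Passes.** Suppose we are given nonempty compact convex sets $\mathcal P_h(s,a)\subseteq\Delta(\mathcal S)$ of plausible transitions. They are singletons when $\mathbb P$ is known. Let $\mathcal K_h(s)$ be the compact convex set of distributions $\pi(a)p_a(s')$ with $\pi\in\Delta(\mathcal A)$ and $p_a\in\mathcal P_h(s,a)$.

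A chain $\rho$ is *feasible* if $\rho_h(\cdot|s)\in\mathcal K_h(s)$ for all $(h,s)$. It is *covering* if the support of each $\rho_h(\cdot|s)$ contains the support of every member of $\mathcal K_h(s)$.

For a covering chain $\rho$ and a reward vector $g$, the backward pass sets $W_{H+1}=0$ and computes

$$W_h(s)=\max_{\mu\in\mathcal K_h(s)}\Big\{\mathbb E_{(a,s')\sim\mu}\big[g_h(s,a)+W_{h+1}(s')\big]-\mathrm{KL}\big(\mu\|\rho_h(\cdot|s)\big)\Big\}.\tag{3}$$

The maximizers form a feasible chain $\mathsf{Back}(\rho,g)$. The forward pass computes $q^\rho$ from $\rho$, stage by stage.

## 4 The Proposed Algorithm

We first locate the factor of $H$ that separates the two standard methods, and then show how to recover it.

### 4.1 What the Two Standard Methods Pay

**Occupancy-measure-based method.** Mirror descent with the divergence $\sum_h\mathrm{KL}(q_h\|q_h')$ and step size $\eta$ has regret of order $\Lambda/\eta+\eta HK$. The bound is optimal, but the proximal step couples all stages.

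**Policy-based method.** Mirror descent with the divergence $D$ needs only one backward pass per step, but its regret is of order $\Lambda/\eta+\eta H^2K$. The reason is that one decision can alter the occupancy measure at every later stage. The squared Hellinger distance is at most the relative entropy, so data processing at each stage gives

$$\big\|\sqrt{q^\nu}-\sqrt{q^\rho}\big\|_2^2\le H\,D(\nu\|\rho),\tag{4}$$

and the factor $H$ cannot be removed in general.

**Key Difficulties.** One could approximate the global projection by many cheap steps. However, the required accuracy increases with $K$, so a solver with a polynomial convergence rate needs polynomially many passes in $K$. Moreover, errors are measured in $\ell_1$, so a Euclidean analysis introduces powers of $S$. We avoid the first problem by amortizing over episodes, and the second by measuring prices in a norm weighted by the current occupancy measure.

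### 4.2 Our Method: Targets and Prices

The algorithm has two integer parameters, the number $N\ge1$ of inner steps and the batch length $\tau\ge1$. It divides the episodes into $J=\lceil K/\tau\rceil$ consecutive batches $I_1,\dots,I_J$ of length $\tau$, the last possibly shorter. It plays one policy per batch. Put $R_j=\tau^{-1}\sum_{k\in I_j}r_k$.

#### 4.2.1 Matching a Target

A *target* $z$ consists of one distribution on $\mathcal S\times\mathcal A$ per stage. It need not be an occupancy measure. The following routine tracks the cumulative shortfall $Z_t$ of its policies relative to $z$ and converts it into prices $y_t\in[-1,1]$.

**Algorithm 1: $\mathsf{Match}(\rho_0,z,\lambda)$**

1. Set $\eta=\lambda/(24H)$, $q_0=q^{\rho_0}$, $Z_0=y_0=\xi_0=0$ and $v_0=1$.
2. For $t=1,\dots,N$:
   - Backward pass: $\rho_t=\mathsf{Back}\big(\rho_{t-1},\eta(y_{t-1}+\xi_{t-1})\big)$.
   - Forward pass: $q_t=q^{\rho_t}$.
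   - Set $Z_t=Z_{t-1}+z-q_t$ and $\Phi_t=\sqrt{Z_t^2+\lambda^2q_t^2}$.
   - Set $(y_t,v_t)=(Z_t,\lambda q_t)/\Phi_t$, using $(0,1)$ where $\Phi_t=0$.
   - Set $\xi_t=(y_t-y_{t-1})+\lambda(v_t-v_{t-1})$.
3. Return $\bar q=\frac1N\sum_{t=1}^Nq_t$, $\ \bar y=\frac1N\sum_{t=1}^Ny_t$ and $\rho^+=\mathsf{Back}(\rho_N,\eta\xi_N)$.

The routine makes $N+1$ round trips.

**Lemma 1.** *Let $\rho_0$ be covering and $\lambda\in(0,1]$. For every feasible chain $\nu$ and every $r$ with $\|r\|_\infty\le1$,*

$$\langle q^\nu-\bar q,r\rangle\le\langle q^\nu-z,\,r-\bar y\rangle+\frac1N\Big(\frac{24H}{\lambda}\big[D(\nu\|\rho_0)-D(\nu\|\rho^+)\big]+2\lambda H\Big).$$

**Remark 1.** The first term is the regret of the target on the bounded reward $r-\bar y$, and involves no flow constraints. Summed over episodes, the expression in parentheses has the form $\Lambda/\eta+O(\eta H^2K)$, which is the policy-based regret. Lemma 1 divides it by $N$. This is why $N=\sqrt H$ closes the gap.

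#### 4.2.2 Learning the Target

Each stage of the target runs fixed share (Herbster and Warmuth, 1998). Since $\bar P_K$ is unknown, we combine several step sizes by a meta-algorithm, following Zhang et al. (2018) and Li et al. (2024). Set

$$M=1+\lceil\tfrac12\log_2K\rceil,\quad\alpha_i=2^{1-i},\quad\lambda_i=\min\{1,\sqrt H\alpha_i\},\quad\gamma=\frac1{2K},\quad\varepsilon=\frac1H\sqrt{\frac{8\log M}J}.$$

**Algorithm 2**

1. For $i=1,\dots,M$, set all entries of $z_1^i$ and $\rho_1^i$ to $1/(SA)$, and set $p_1^i=1/M$.
2. For $j=1,\dots,J$:
   - Form the sets $\mathcal P_{j,h}(s,a)$ of Section 4.2.3.
   - For each $i$, compute $(\bar q_j^i,\bar y_j^i,\rho_j^{i,+})=\mathsf{Match}(\rho_j^i,z_j^i,\lambda_i)$.
   - Set $\bar q_j=\sum_ip_j^i\bar q_j^i$, and play $\pi_h(a|s)\propto\bar q_{j,h}(s,a)$ throughout $I_j$.
   - Set $z_j^{i,+}\propto z_j^i\exp\big(\alpha_i(R_j-\bar y_j^i)\big)$, normalized at each stage.
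   - Set $z_{j+1}^i=(1-\gamma)z_j^{i,+}+\gamma/(SA)$ and $\rho_{j+1}^i=(1-\gamma)\rho_j^{i,+}+\gamma/(SA)$.
   - Set $p_{j+1}^i\propto p_j^i\exp(\varepsilon\langle\bar q_j^i,R_j\rangle)$.

The policy is arbitrary at states of zero mass. Let $u_j$ denote $q_k^c$ for the first episode $k$ of $I_j$.

**Lemma 2.** *Suppose $\mathbb P_h(\cdot|s,a)\in\mathcal P_{j,h}(s,a)$ for all $j,h,s,a$. Then, for every $i$,*

$$\sum_{j=1}^J\langle u_j-\bar q_j^i,R_j\rangle\le\frac\Lambda{\alpha_i}+\frac98\alpha_iHJ+\frac1N\Big(\frac{24H\Lambda}{\lambda_i}+2\lambda_iHJ\Big).$$

**Implementation Details.** The maximization (3) splits into one maximization over $\mathcal P_h(s,a)$ for each action, followed by a softmax over actions.

For a known transition, it has a closed form. Every chain is then a policy times $\mathbb P$, plus possibly a constant. A round trip therefore takes $O(\mathrm{nnz})$ arithmetic operations, where $\mathrm{nnz}$ counts the nonzero entries of $\mathbb P_1,\dots,\mathbb P_H$.

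For an unknown transition, each $(h,s,a)$ requires a separate convex program in $d$ variables, which we take to be solved exactly. The estimator below adds one policy evaluation per episode.

#### 4.2.3 Estimating the Transition

The vector $\bar q_j$ is a mixture of occupancy measures of feasible chains. Apply the same mixture to their laws of $(s_h,a_h,s_{h+1})$, and let $\bar{\mathbb P}_{j,h}(\cdot|s,a)$ be the resulting conditional law. By convexity it belongs to $\mathcal P_{j,h}(s,a)$; at pairs of zero mass we choose any member. Induction on $h$ shows that $\bar q_j$ is the occupancy measure of the played policy under $\bar{\mathbb P}_j$.

We use variance-weighted regression (Zhou et al., 2021; Zhou and Gu, 2022), refreshed once per batch. For $k\in I_j$, let $\bar V_{k,h}$ be the value function of $\pi_k$ under $r_k$ and $\bar{\mathbb P}_j$. Suppressing the indices $(k,h)$ and evaluating kernels and features at $(s_{k,h},a_{k,h})$, define

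$$f=\bar V_{k,h+1}/H,\qquad g=(f-\bar{\mathbb P}f)^2,$$

$$e=\min\{1,2\beta\|\phi_f\|_{\Sigma_{j,h}^{-1}}\},\qquad\tilde e=\min\{1,2\beta\|\phi_g\|_{\tilde\Sigma_{j,h}^{-1}}\},\qquad\sigma^2=\bar{\mathbb P}g+e+\tilde e+\frac1H.$$

Here $\beta=C_0\sqrt d\log(2KHB/\delta)$, where $\delta\in(0,1)$ and $C_0$ is the constant of Lemma 6. With sums over the episodes before batch $j$, set

$$\Sigma_{j,h}=B^{-2}I+\sum\sigma^{-2}\phi_f\phi_f^\top,\qquad\hat\theta_{j,h}=\Sigma_{j,h}^{-1}\sum\sigma^{-2}\phi_f\,f(s_{k,h+1}).$$

Define $\tilde\Sigma_{j,h}$ and $\tilde\theta_{j,h}$ in the same way, with $g$ in place of $f$ and unit weights. Finally, let

$$\mathcal C_{j,h}=\{\theta:\|\theta-\hat\theta_{j,h}\|_{\Sigma_{j,h}}\le\beta,\ \|\theta-\tilde\theta_{j,h}\|_{\tilde\Sigma_{j,h}}\le\beta\},$$

$$\mathcal P_{j,h}(s,a)=\{\phi(\cdot|s,a)^\top\theta:\theta\in\mathcal C_{j,h}\}\cap\Delta(\mathcal S).$$

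If the last set is empty, we replace it by $\Delta(\mathcal S)$.

**Lemma 3.** *With probability at least $1-\delta$, we have $\theta_h^*\in\mathcal C_{j,h}$ for all $j,h$, and*

$$\mathrm{Est}:=\sum_{j=1}^J\sum_{k\in I_j}\big(\langle\bar q_j,r_k\rangle-V_{k,1}^{\pi_k}(s_1)\big)\le\widetilde O\big(d\sqrt{H^3K}+d^2H^{5/2}+\tau dH^2\big).$$

**Remark 2.** Batching affects only a lower-order term. For a known transition we use singleton sets, and $\mathrm{Est}=0$.

## 5 Theoretical Guarantees

### 5.1 Upper and Lower Bounds

**Theorem 1.** *Algorithm 2 makes $M(N+1)$ round trips per batch. With probability at least $1-\delta$, simultaneously for all comparator sequences,*

$$\text{D-Reg}_K(\pi_{1:K}^c)\le O\Big(\Big(1+\frac{\sqrt H}N\Big)\sqrt{\tau HK\Lambda}+\frac{\tau H\Lambda}N\Big)+\mathrm{Est},$$

*where $\mathrm{Est}$ satisfies Lemma 3. For a known transition, the bound holds deterministically with $\mathrm{Est}=0$.*

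**Corollary 1.** *Apart from $\mathrm{Est}$, Algorithm 2 has the following guarantees without knowing $\bar P_K$.*

1. *For $1\le m\le\sqrt H$, take $N=\lceil\sqrt H\rceil$ and $\tau=\lceil M(N+1)/m\rceil$. After preparing the first batch, it averages at most $m$ round trips per episode. Its regret is*
$$\widetilde O\big((H/m^2)^{1/4}\sqrt{HKG}+HG/m\big).$$
2. *With $N=\lceil\sqrt H\rceil$ and $\tau=1$, it makes $\widetilde O(\sqrt H)$ round trips per episode. Its regret is $\widetilde O(\sqrt{HKG})$ whenever $G\le K$.*
3. *With $N=H$ and $\tau=1$, its regret is $\widetilde O(\sqrt{HKG})$ for every value of $\bar P_K$.*

**Remark 3.** For $K\ge d^2H^2$, parts 2 and 3 attain the minimax rate (2). For a known transition, part 1 with $m=1$ gives static regret $\widetilde O(H^{5/4}\sqrt K+H^2)$ in time $O(\mathrm{nnz})$ per episode. Up to logarithms, this improves on $H^{3/2}\sqrt K$ throughout the range $K\gg H$ in which that bound is nontrivial.

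**Remark 4.** The budget in part 1 can be enforced in every episode. Run two copies on alternate batches, each preparing its next policy while the other plays. Neither subsequence has path length above $\bar P_K$, so the bound at most doubles.

We next show that forward information is necessary.

**Definition 1.** A *$b$-bit backward learner* has a random seed shared by all stages. Before each episode, it may broadcast $b$ bits computed from everything observed so far. Its policy at stage $h$ is an arbitrary function of the seed, all broadcasts so far, and the past reward functions of stages $h,\dots,H$.

**Theorem 2.** *Let $H\ge8$, $0<\Gamma\le HK$ and $b\in\{0,1,2,\dots\}$. There is a linear mixture transition with $d=B=1$, $S=O((b+1)HK^3)$ and $A\le2K^2$ with the following property. For every $b$-bit backward learner, even one that knows the transition and $\Gamma$, there are a fixed reward sequence and comparators with $\bar P_K\le\Gamma$ such that*

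$$\mathbb E\big[\text{D-Reg}_K(\pi_{1:K}^c)\big]\ge\Omega\big(\min\{H\sqrt{K\Gamma},\ (HK)^{2/3}\Gamma^{1/3}\}\big).$$

*Conversely, for every known transition and known $\Gamma$, a $0$-bit backward learner has regret $O\big(H\sqrt{K(H+\Gamma)\log(6AK)}\big)$ against all comparators with $\bar P_K\le\Gamma$.*

**Remark 5.** For $H\le\Gamma\le K/H^2$, the optimal regret of backward learners is therefore $\widetilde\Theta(H\sqrt{K\Gamma})$, a factor $\sqrt H$ above the unrestricted rate. A trajectory of the hard instance fits in $O(H\log(HK(b+2)))$ bits, so polynomial $b$ allows all trajectories to be broadcast. The class then includes the algorithms of Cai et al. (2020) and He et al. (2022), their fixed-share variants, and ensembles that sample one such learner per episode.

### 5.2 Proof Overview

For any base learner $i$, the dynamic regret equals

$$\underbrace{\sum_j\sum_{k\in I_j}\langle q_k^c-u_j,r_k\rangle}_{\texttt{batching-error}}+\underbrace{\tau\sum_j\langle u_j-\bar q_j^i,R_j\rangle}_{\texttt{base-regret}}+\underbrace{\tau\sum_j\langle\bar q_j^i-\bar q_j,R_j\rangle}_{\texttt{meta-regret}}+\mathrm{Est}.\tag{5}$$

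- *Batching error.* Each movement of the comparator is counted at most $\tau$ times.
- *Base regret.* Lemma 2 applies to the best step size in the pool.
- *Meta regret.* This is the regret of Hedge with $M$ experts over $J$ rounds.
- *Estimation error.* This is bounded by Lemma 3.

For Theorem 2, the comparator keeps its destination and changes only a short part of its route, which is cheap in $\bar P_K$. Each new route ends at a gate offering that destination and a new decoy. Earlier rewards identify the destination, but a backward learner cannot use them at the gate. It must relearn the same decision after every change.

## 6 Conclusion and Future Work

Near-optimal dynamic regret in adversarial linear mixture MDPs can be obtained with $\widetilde O(\sqrt H)$ round trips per episode and no global projection. A single round trip already gives a polynomially better worst-case guarantee than any backward learner has.

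The main remaining question is whether polylogarithmically many round trips suffice. It would also be useful to implement the forward pass approximately, so that the running time no longer depends on the number of states.

## A Proof of Lemma 1

Write $u=q^\nu$, $\rho_{N+1}=\rho^+$, $q_{N+1}=q^{\rho^+}$ and $D_t=D(\nu\|\rho_t)$. Sums over $t$ run from $1$ to $N$ unless stated otherwise. Expanding the inner products gives

$$\langle u-\bar q,r\rangle=\langle u-z,r-\bar y\rangle+\frac1N\Big(\underbrace{\sum_t\langle u-q_t,y_t\rangle}_{T_1}+\underbrace{\sum_t\langle z-q_t,r-y_t\rangle}_{T_2}\Big).\tag{6}$$

In each coordinate, $n_t=(y_t,v_t)$ is a unit vector in $\mathbb R^2$ with $v_t\in[0,1]$. Let $|n_t-n_{t-1}|$ denote the coordinatewise Euclidean distance, and set

$$w_t=\sqrt{q_t}-\sqrt{q_{t-1}},\qquad\kappa_t=\|w_t\|_2,\qquad\omega_t^2=\big\langle q_{t-1},|n_t-n_{t-1}|^2\big\rangle.$$

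**Upper bound of $T_1$.** Apply Lemma 4 to all $N+1$ backward passes. Using (4), $\xi_0=0$ and $1/(\eta H)=24/\lambda$, we obtain

$$\sum_t\langle u-q_t,y_{t-1}\rangle+\sum_t\langle u-q_{t+1},\xi_t\rangle\le\frac{D_0-D_{N+1}}\eta-\frac{24}\lambda\sum_{t=1}^{N+1}\kappa_t^2.$$

We have $y_t=y_{t-1}+\xi_t-\lambda(v_t-v_{t-1})$ and $\langle u,v_0-v_N\rangle\le H$. Therefore

$$T_1\le\frac{D_0-D_{N+1}}\eta-\frac{24}\lambda\sum_{t=1}^{N+1}\kappa_t^2+\lambda H+\sum_t\langle q_{t+1}-q_t,\xi_t\rangle+\lambda\sum_t\langle q_t,v_t-v_{t-1}\rangle.\tag{7}$$

**Upper bound of $T_2$.** Put $\Phi_0=\lambda q_0$. In every coordinate and for every $0\le t\le N$, we have $(Z_t,\lambda q_t)=\Phi_tn_t$. Take the inner product of $\Phi_tn_t-\Phi_{t-1}n_{t-1}$ with $n_t$. Since $n_t\cdot n_{t-1}=1-\frac12|n_t-n_{t-1}|^2$, this gives

$$y_t(z-q_t)+\lambda v_t(q_t-q_{t-1})=\Phi_t-\Phi_{t-1}+\tfrac12\Phi_{t-1}|n_t-n_{t-1}|^2.$$

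Sum over coordinates and over $t$, and use $\Phi_{t-1}\ge\lambda q_{t-1}$ and $\|\Phi_0\|_1=\lambda H$. Since also $\sum_t\langle z-q_t,r\rangle=\langle Z_N,r\rangle\le\|\Phi_N\|_1$, we get

$$T_2\le\lambda H-\frac\lambda2\sum_t\omega_t^2+\lambda\sum_t\langle v_t,q_t-q_{t-1}\rangle.\tag{8}$$

**Cancellation of the cross terms.** The last sums in (7) and (8) add up to

$$\lambda\big(\langle v_N,q_N\rangle-\langle v_0,q_0\rangle\big)+\lambda\sum_t\langle v_t-v_{t-1},q_t-q_{t-1}\rangle.$$

The first part is nonpositive because $\langle v_N,q_N\rangle\le H=\langle v_0,q_0\rangle$. For the remaining cross terms, write

$$q_t-q_{t-1}=w_t\big(2\sqrt{q_{t-1}}+w_t\big),\qquad q_{t+1}-q_t=w_{t+1}\big(2\sqrt{q_{t-1}}+2w_t+w_{t+1}\big).$$

In each coordinate, $|v_t-v_{t-1}|\le\min\{1,|n_t-n_{t-1}|\}$. Since $\lambda\le1$, we also have $|\xi_t|\le\frac32|n_t-n_{t-1}|\le3$. The Cauchy–Schwarz and AM–GM inequalities now give

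$$\lambda\langle v_t-v_{t-1},q_t-q_{t-1}\rangle\le2\omega_t\kappa_t+\kappa_t^2\le\frac\lambda4\omega_t^2+\frac5\lambda\kappa_t^2,$$

$$\langle q_{t+1}-q_t,\xi_t\rangle\le3\omega_t\kappa_{t+1}+6\kappa_t\kappa_{t+1}+3\kappa_{t+1}^2\le\frac\lambda4\omega_t^2+\frac3\lambda\kappa_t^2+\frac{15}\lambda\kappa_{t+1}^2.$$

Their total is at most $\frac\lambda2\sum_t\omega_t^2+\frac{23}\lambda\sum_{t=1}^{N+1}\kappa_t^2$, which the negative terms in (7) and (8) absorb. Hence $T_1+T_2\le(D_0-D_{N+1})/\eta+2\lambda H$. Substituting into (6) proves the lemma. ∎

## B Proof of Lemma 2

Drop the index $i$. Let $\nu_j$ be the chain formed by $\mathbb P$ and the comparator of the first episode of $I_j$. It is feasible in batch $j$, and $q^{\nu_j}=u_j$. The chain $\rho_j$ has full support, so Lemma 1 applies with $r=R_j$. We bound its two terms after summing over $j$.

**Regret of the target.** The entries of $R_j-\bar y_j$ lie in $[-1,2]$. Hoeffding's lemma, applied to the normalizer at each stage, gives

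$$\alpha\langle u_j-z_j,R_j-\bar y_j\rangle\le\big\langle u_j,\log(z_j^+/z_j)\big\rangle+\tfrac98\alpha^2H.$$

The sequence $(u_j)$ has path length at most $\bar P_K$. By Lemma 5,

$$\sum_j\langle u_j-z_j,R_j-\bar y_j\rangle\le\Lambda/\alpha+\tfrac98\alpha HJ.$$

**Sum of the divergences.** Let $\tilde u_{j,h}(s,a,s')=u_{j,h}(s,a)\mathbb P_h(s'|s,a)$. These vectors have mass $H$ and the same path length as $(u_j)$. Again by Lemma 5,

$$\sum_j\big[D(\nu_j\|\rho_j)-D(\nu_j\|\rho_j^+)\big]=\sum_j\big\langle\tilde u_j,\log(\rho_j^+/\rho_j)\big\rangle\le\Lambda.$$

Combining the two bounds with Lemma 1 proves the claim. ∎

## C Proof of Lemma 3

We keep the abbreviations of Section 4.2.3. Let $\mathbb Vf=\mathbb Pf^2-(\mathbb Pf)^2$ and $\zeta=|\bar{\mathbb P}f-\mathbb Pf|$. Let $\mathbb E_k$ condition on the history before episode $k$ and on $r_k$. In this appendix, $\lesssim$ hides powers of $\log(2KHB/\delta)$.

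**Validity of the confidence sets.** Suppose $\theta_h^*\in\mathcal C_{j,h}$. Then each row of $\bar{\mathbb P}_{j,h}$ is generated by a parameter in $\mathcal C_{j,h}$. Since $f,g\in[0,1]$, throughout batch $j$ we have

$$\zeta\le e,\qquad|\bar{\mathbb P}g-\mathbb Pg|\le\tilde e,\qquad\mathbb Vf\le\mathbb Vf+\zeta^2=\mathbb Pg\le\sigma^2.\tag{9}$$

For each $h$, let $\mathcal G_k$ contain $r_k$ and the history up to $(s_{k,h},a_{k,h})$. Apply Lemma 6 to the two sequences

$$x_k=\phi_g,\qquad\epsilon_k=g(s_{k,h+1})-\mathbb Pg,$$

$$x_k=\phi_f/\sigma,\qquad\epsilon_k=\mathbf 1\{\mathbb Vf\le\sigma^2\}\,\big(f(s_{k,h+1})-\mathbb Pf\big)/\sigma.$$

The hypotheses are immediate for the first sequence. For the second, the indicator is $\mathcal G_k$-measurable and bounds the conditional variance by one. The other bounds follow from $\sigma^2\ge1/H$ and $\sigma^2\ge e\ge\min\{1,\|\phi_f\|_{U_{k-1}^{-1}}\}$, where we used $U_{k-1}\succeq\Sigma_{j,h}$. All $2H$ conclusions hold together with probability at least $1-\delta/2$.

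On this event we argue by induction on $j$. If $\theta_h^*$ belongs to all earlier confidence sets, then (9) shows that all earlier indicators equal one. The error of each ridge estimator, in its own norm, is then at most $(\beta-1)+\|\theta_h^*\|_2/B\le\beta$. Hence $\theta_h^*\in\mathcal C_{j,h}$.

**Reduction to the widths.** Let $E$, $\tilde E$ and $W$ be the sums of $e$, $\tilde e$ and $\sigma^2$ over all $(k,h)$. Subtracting the Bellman equations of $\pi_k$ under the two kernels gives

$$\langle\bar q_j,r_k\rangle-V_{k,1}^{\pi_k}(s_1)=H\,\mathbb E_k\sum_h(\bar{\mathbb P}f-\mathbb Pf)\le H\,\mathbb E_k\sum_h\zeta.$$

By Lemma 8 and (9), outside a further event of probability $\delta/4$,

$$\sum_k\mathbb E_k\sum_h\zeta\lesssim E+H,\qquad\text{and so}\qquad\mathrm{Est}\lesssim H(E+H).\tag{10}$$

Lemma 7 and the Cauchy–Schwarz inequality over $h$ give

$$E\lesssim\tau dH+d\sqrt{HW},\qquad\tilde E\lesssim\tau dH+dH\sqrt K\le\tau dH+d^2H^2+K.\tag{11}$$

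**Total variance.** Fix $k$ and put $F_h=r_{k,h}(s_{k,h},a_{k,h})/H+\bar{\mathbb P}f\in[0,1]$, with $F_{H+1}=0$. Jensen's inequality over the next action gives $\mathbb E_k[\mathbb Pf^2]\le\mathbb E_k[F_{h+1}^2]$. Since $|F_h-\mathbb Pf|\le1/H+\zeta$,

$$\mathbb E_k\sum_h\mathbb Vf\le\mathbb E_k\sum_h\big(F_h^2-(\mathbb Pf)^2\big)\le2+2\,\mathbb E_k\sum_h\zeta.$$

By Lemma 8 and (10), outside another event of probability $\delta/4$, we have $\sum_{k,h}\mathbb Vf\lesssim K+E+H$. Moreover, (9) gives $\bar{\mathbb P}g\le\mathbb Vf+e+\tilde e$. Thus

$$W\lesssim K+E+\tau dH+d^2H^2.$$

Substitute this into (11), solve the resulting quadratic inequality in $\sqrt E$, and use $d\sqrt{\tau dH^2}\le d^2H+\tau dH$. We obtain $E\lesssim d\sqrt{HK}+d^2H^{3/2}+\tau dH$. The lemma now follows from (10). ∎

## D Proof of Theorem 1 and Corollary 1

Work on the event of Lemma 3, which does not depend on the comparators. For a known transition no event is needed.

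The first three terms of (5) sum to $\sum_j\sum_{k\in I_j}\langle q_k^c-\bar q_j,r_k\rangle\le HK$. If $\tau\Lambda>HK$, this is already at most $\sqrt{\tau HK\Lambda}$.

Assume therefore that $\tau\Lambda\le HK$. Since $\Lambda\ge H$, we have $\tau\le K$ and $\tau J\le2K$. Also, $\alpha^*=\sqrt{\Lambda/(HJ)}$ lies in $[K^{-1/2},1]$. Choose $i$ with $\alpha_i\in[\alpha^*/2,\alpha^*]$.

**Batching error.** It is at most $\tau\bar P_K\le\tau\Lambda\le\sqrt{\tau HK\Lambda}$.

**Base regret.** We have $\lambda_i\le\sqrt H\alpha_i$ and $1/\lambda_i\le1+1/(\sqrt H\alpha_i)$. Lemma 2 therefore bounds this term by

$$\Big(4+\frac{50\sqrt H}N\Big)\tau\sqrt{HJ\Lambda}+\frac{24\tau H\Lambda}N.$$

**Meta regret.** The gains $\langle\bar q_j^i,R_j\rangle$ lie in $[0,H]$. With our learning rate, Hedge has regret at most $H\sqrt{J\log M/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This term is thus at most $\tau\sqrt{HJ\Lambda}$.

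Since $\tau\sqrt{HJ\Lambda}\le\sqrt{2\tau HK\Lambda}$, Theorem 1 follows.

For Corollary 1, part 1 uses $\tau=\widetilde O(\sqrt H/m)$ and $(J-1)M(N+1)\le mK$. Part 2 uses $\sqrt H\,G\le\sqrt{HKG}$ for $G\le K$. Part 3 uses $G\le2HK$. ∎

## E Proof of Theorem 2

**Parameters.** Let $x=(H^2\Gamma/K)^{1/3}\le H$, and set

$$w=\lceil x/4\rceil,\quad\ell=\Big\lceil\frac\Gamma{4w}\Big\rceil,\quad T_0=\lfloor K/\ell\rfloor,\quad\epsilon=\frac1{8\sqrt{T_0}},\quad n=16Kb+1.$$

Since $\Gamma/(4w)\le\Gamma/x=x^2K/H^2\le K$, we have $\ell\le K$ and $\ell T_0\ge K/2$. Since $H\ge8$, we also have $H':=H-w-2\ge3H/8$.

**Transition.** From $s_1$, every action leads to one of $n$ *hubs*, uniformly at random. Each hub has its own absorbing *sinks*, numbered $0,\dots,\ell$. It also has one *lane* for each unordered pair of its sinks. A lane is a path of $w$ states occupied at stages $3,\dots,w+2$, and its last state is its *gate*.

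Actions are ordered pairs $(o,o')$ of distinct sink numbers. At a hub, this action enters lane $\{o,o'\}$. At a gate, it leads to the smaller of that lane's two sinks if $o<o'$, and to the larger otherwise. The sink is then occupied for the last $H'$ stages.

The bounds on $S$ and $A$ follow by counting. Taking $\phi=\mathbb P$ and $\theta_h^*=1$ gives a linear mixture representation.

**Rewards.** Split the first $\ell T_0$ episodes into $\ell$ phases of length $T_0$. Independently for each hub, draw a uniformly random ordering $(o_0,\dots,o_\ell)$ of its sinks.

In phase $t$, lane $\{o_0,o_t\}$ is *open*. Entering it pays $1$ at stage $2$, and its states pay $1$ at stages $3,\dots,w+1$, for a total of $w$. In each episode, every sink draws an independent Bernoulli variable and pays it at each of the last $H'$ stages. Its mean is $1/2-\epsilon$ for $o_t$ and $1/2$ for the other sinks. All other rewards, including those of leftover episodes, are zero.

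**Comparator.** It takes the open lane, goes to $o_0$, and plays a fixed action there. Between phases, its occupancy measure changes only at stages $2,\dots,w+2$. Hence $\bar P_K\le2(w+1)(\ell-1)\le\Gamma$.

**Regret in one episode.** Fix an episode $k$ in phase $t$. At hub $i$, let $p$ be the probability that $\pi_k$ enters the open lane. Let $\chi_i$ be the probability that $\pi_k$ chooses $o_t$ at that lane's gate. Given the orderings, the current Bernoulli variables are independent of $\pi_k$. Averaging over them, the regret from hub $i$ is at least

$$(1-p)w+pH'\epsilon\chi_i\ge\min\{w,H'\epsilon\}\,\chi_i.\tag{12}$$

**The gates cannot identify the destination.** Let $X_i=\mathbf 1\{o_0<o_t\}$ at hub $i$. Let $Y$ consist of the seed and, for all hubs, the earlier decoys $o_1,\dots,o_{t-1}$, the unordered pair $\{o_0,o_t\}$, and the past sink rewards. Let $\mathsf M$ consist of all broadcasts so far.

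The only nonzero rewards at stages $w+2$ and later are sink rewards. By Definition 1, the gate policies are therefore determined by $(Y,\mathsf M)$. Thus $\mathbb E\chi_i$ is the error probability of a randomized guess of $X_i$ from $(Y,\mathsf M)$.

Given all of $Y$ except the current phase's sink rewards at hub $i$, the bit $X_i$ is uniform. For either value of $X_i$, the law of those rewards has relative entropy at most $4\epsilon^2T_0$ from independent fair coins. Hence $I(X_i;Y)\le1/16$.

The hubs are independent, so the $X_i$ are conditionally independent given $Y$. Consequently,

$$\sum_iI(X_i;\mathsf M\mid Y)\le I(X_1,\dots,X_n;\mathsf M\mid Y)\le Kb\log2\le n/16.$$

The average of $I(X_i;Y,\mathsf M)$ is therefore at most $1/8$. Any guess of a uniform bit from independent data errs with probability $1/2$. Pinsker's and Jensen's inequalities give

$$\frac1n\sum_i\mathbb E\chi_i\ge\frac12-\sqrt{\frac1{16}}=\frac14.$$

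**Total regret.** We have $H'\epsilon\ge\frac{3H}{64}\sqrt{\Gamma/(4wK)}=\frac3{128}x^{3/2}/\sqrt w$. Summing (12) over episodes, the expected regret is at least

$$\frac K8\min\Big\{w,\ \frac{3x^{3/2}}{128\sqrt w}\Big\}.$$

If $x\le4$, then $w=1$ and this is $\Omega(Kx^{3/2})=\Omega(H\sqrt{K\Gamma})$. If $x>4$, then $w\in[x/4,x/2]$ and this is $\Omega(Kx)=\Omega((HK)^{2/3}\Gamma^{1/3})$. Some realization of the orderings and Bernoulli variables attains at least this average. It fixes the rewards and comparators.

**The converse.** Start from the uniform policy. Let $\rho_k$ be the chain $(\pi_k,\mathbb P)$, and let $\pi_k^+$ be the policy of $\rho_k^+=\mathsf{Back}(\rho_k,\eta r_k)$. Set $\pi_{k+1}=(1-\gamma)\pi_k^++\gamma/A$. By (3), this is a $0$-bit backward learner.

Returns lie in $[0,H]$, so Pinsker's inequality gives

$$\langle q^{\rho_k^+}-q^{\rho_k},r_k\rangle\le H\sqrt{D(\rho_k^+\|\rho_k)/2}\le D(\rho_k^+\|\rho_k)/\eta+\eta H^2/8.$$

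Adding Lemma 4, the regret in episode $k$ is at most $\eta^{-1}\langle q_k^c,\log(\pi_k^+/\pi_k)\rangle+\eta H^2/8$. By Lemma 5, the total is at most $\eta^{-1}(H+\Gamma)\log(6AK)+\eta H^2K/8$. Optimizing $\eta$ completes the proof. ∎

## F Supporting Lemmas

**Lemma 4.** *If $\rho$ is covering, then so is $\rho^+=\mathsf{Back}(\rho,g)$, and every feasible $\nu$ satisfies*

$$\langle q^\nu-q^{\rho^+},g\rangle\le D(\nu\|\rho)-D(\nu\|\rho^+)-D(\rho^+\|\rho).$$

*Proof.* The objective in (3) is a constant minus $\mathrm{KL}(\mu\|\tilde\rho)$, where $\tilde\rho\propto\rho_h(\cdot|s)e^{g_h+W_{h+1}}$. The minimizer $\mu^+$ of relative entropy over a convex set satisfies

$$\mathrm{KL}(\mu\|\tilde\rho)\ge\mathrm{KL}(\mu\|\mu^+)+\mathrm{KL}(\mu^+\|\tilde\rho)$$

for every $\mu$ in that set (Csiszár, 1975). The left side is finite, so $\rho^+$ is covering. Moreover, the objective at $\mu$ is at most $W_h(s)-\mathrm{KL}(\mu\|\mu^+)$. Take $\mu=\nu_h(\cdot|s)$, average along $\nu$, and telescope over $h$:

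$$\langle q^\nu,g\rangle-D(\nu\|\rho)\le W_1(s_1)-D(\nu\|\rho^+).$$

Equality holds for $\nu=\rho^+$. Subtracting that equality proves the claim. ∎

The next lemma is the fixed-share argument of Cesa-Bianchi et al. (2012).

**Lemma 5.** *Let $J\le K$, $n\ge1$ and $\gamma=1/(2K)$. Let $p_j,p_j^+$ have entries in $[0,1]$, with $p_1\equiv1/n$ and $p_{j+1}=(1-\gamma)p_j^++\gamma/n$. If $u_1,\dots,u_J$ are nonnegative vectors of mass $H$ with $\ell_1$ path length at most $\Gamma$, then*

$$\sum_{j=1}^J\big\langle u_j,\log(p_j^+/p_j)\big\rangle\le(H+\Gamma)\log(6nK).$$

*Proof.* The entries of $l_j=-\log p_j$ lie in $[0,\log(2nK)]$, and $\log p_j^+\le-l_{j+1}+2\gamma$. Summation by parts bounds the left side by

$$\langle u_1,l_1\rangle+\sum_{j=2}^J\langle u_j-u_{j-1},l_j\rangle+2\gamma HJ\le(H+\Gamma)\log(2nK)+H.$$

The claim follows from $2e\le6$. ∎

**Lemma 6** (special case of Zhou and Gu, 2022, Theorem 4.3). *There is an absolute constant $C_0$ such that the following holds with $\beta=C_0\sqrt d\log(2KHB/\delta)$. Let $(\mathcal G_k)$ be a filtration, let $x_k\in\mathbb R^d$ be $\mathcal G_k$-measurable, and let $\epsilon_k$ be $\mathcal G_{k+1}$-measurable. Put $U_k=B^{-2}I+\sum_{i\le k}x_ix_i^\top$. Suppose that*

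$$\mathbb E[\epsilon_k|\mathcal G_k]=0,\quad\mathbb E[\epsilon_k^2|\mathcal G_k]\le1,\quad\max\{|\epsilon_k|,\|x_k\|_2\}\le\sqrt H,\quad|\epsilon_k|\min\{1,\|x_k\|_{U_{k-1}^{-1}}\}\le1.$$

*Then, with probability at least $1-\delta/(4H)$, we have $\|\sum_{i\le k}x_i\epsilon_i\|_{U_k^{-1}}\le\beta-1$ for all $k\le K$.*

**Lemma 7.** *Let $\|x_k\|_2\le1$ and $\sigma_k^2\ge1/H$. Put $\Sigma_j=B^{-2}I+\sum_{j'<j}\sum_{k\in I_{j'}}\sigma_k^{-2}x_kx_k^\top$ and $L=d\log(1+KHB^2)$. Then*

$$\sum_j\sum_{k\in I_j}\min\{1,2\beta\|x_k\|_{\Sigma_j^{-1}}\}\le2\tau L+2\beta\sqrt{2L\sum_k\sigma_k^2}.$$

*Proof.* Let $X_j=\Sigma_j^{-1/2}(\Sigma_{j+1}-\Sigma_j)\Sigma_j^{-1/2}$, so that $\sum_j\log\det(I+X_j)\le L$. At most $2L$ batches have $\det(I+X_j)>2$, and they contribute at most $2\tau L$. In any other batch, the eigenvalues of $X_j$ lie in $[0,1]$, so

$$\sum_{k\in I_j}\sigma_k^{-2}\|x_k\|_{\Sigma_j^{-1}}^2=\operatorname{tr}X_j\le2\log\det(I+X_j).$$

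Sum over these batches and apply the Cauchy–Schwarz inequality. ∎

**Lemma 8.** *Let $X_k\in[0,H]$ be adapted, with conditional means $m_k$. Each of the following holds with probability at least $1-\delta'$:*

$$\sum_kX_k\le2\sum_km_k+H\log\frac1{\delta'},\qquad\sum_km_k\le2\sum_kX_k+2H\log\frac1{\delta'}.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\big(\sum_k(X_k-2m_k)/H\big)$ and $\exp\big(\sum_k(m_k/2-X_k)/H\big)$ are supermartingales. Apply Markov's inequality. ∎
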